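# Chance Constrained Stochastic Optimal Control Based on Sample Statistics of One Record With Unknown Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance constraints can be enforced with a sample mean and a sample standard deviation when the disturbance samples are independent. We show that the same two statistics give finite sample guarantees on a single record whose correlations may never decay. For stationary Gaussian sequences with arbitrary mean and autocovariance, we determine the worst-case probability that the next value lies more than $\lambda$ sample standard deviations from the mean of the previous $N$. Up to absolute constant factors it equals $(1+\lambda^2/(N+1))^{-(N-1)/2}$, for all $N\ge2$ and $\lambda>0$. This is the exponent of Student's law for independent data. We also prove bounds of order $\lambda^{-2}+N^{-1}$ in two non-Gaussian settings. The first allows any square-summable linear filter of independent, standardized innovations with a common density bound, and its constant depends only on that bound. The second allows completely arbitrary i.i.d. innovations driving a non-explosive system of order $n$, and its constant has the optimal order $n^2$. Stationarity alone gives no bound. For a risk allocation fixed in advance, the inequalities yield closed-form target set and collision avoidance constraints. All probabilities are taken jointly over the record and the future disturbance.

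## I. Introduction

A controller for a satellite or an autonomous vehicle must keep the probability of an unsafe trajectory small, even when the law of the disturbance is unknown. Sample based methods meet this need with recorded disturbances, which they usually take to be independent. A vehicle in operation, however, has only its own history. That history may contain slow drifts, oscillations and long memory, and a finite record cannot show that its correlations eventually die out.

Particle control [2] and the scenario approach [3] impose constraints on individual samples. Priore and Oishi [1] instead reduce the data to a sample mean and a sample standard deviation, which gives closed-form constraints for arbitrary distributions. Their inequality is related to the empirical Chebyshev inequalities of [4], [5], and they treat Gaussian disturbances in [6]. These inequalities rest on independent, or at least exchangeable, samples.

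For dependent data, the conformal prediction guarantees in [7]–[10] degrade with a measure of dependence, such as a mixing coefficient. Student's test is known to tolerate unequal variances of independent Gaussian samples at the usual levels [11]. Serial correlation is much more damaging to inference on a mean [12]. For example, adding one Gaussian offset of large variance to every sample preserves stationarity and drives the coverage of Student's confidence interval to zero.

A chance constraint, however, concerns the next disturbance, and it can be certified without learning the true mean or variance. Our starting point is the classical fact that the prediction error of a stationary sequence decreases as its observed past grows [13]. We apply it to the record after adding artificial white noise, at every signal-to-noise ratio. It shows that if the next value is hard to predict, then the sample standard deviation is unlikely to be small.

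The main contribution is *the worst-case tail of the studentized next sample over all stationary Gaussian sequences, up to absolute constants*, together with an explicit bound that has the same exponent (Theorems 1 and 2). To our knowledge, no bound with this exponent that is uniform in the autocovariance was known. Theorem 3 gives a Chebyshev rate for linear processes whose standardized innovations have bounded densities. Theorem 4 removes every assumption on the innovation law when the generating system is non-explosive and of finite order. The constants in these two non-Gaussian results are explicit but large.

Section II states the problem. Section III presents the inequalities and the reformulated constraints. Section IV evaluates the bounds and shows their limits, and Section V concludes. The inequalities are proved in the Appendix.

## II. Preliminary and Problem Setup

### A. Mathematical Preliminaries

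A *record* is a sequence of real random variables $y_1,\dots,y_{N+1}$, with $N\ge2$, of which the first $N$ are observed. As in [1], let

$$\hat\mu=\frac1N\sum_{t=1}^Ny_t,\qquad \hat\sigma^2=\frac1N\sum_{t=1}^N(y_t-\hat\mu)^2 .$$

We study

$$R(\lambda)=\mathbb P\big(|y_{N+1}-\hat\mu|>\lambda\hat\sigma\big),\qquad\lambda>0. \tag{1}$$

The lag operator is $Ly_t=y_{t-1}$, and $\|\cdot\|$ is the 2-norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** A record is *intrinsically stationary* if $\mathbb E[y_i-y_j]=0$ and $\mathbb E[(y_i-y_j)^2]=\gamma(|i-j|)$ for some finite function $\gamma$. It is *Gaussian* if the differences $y_i-y_j$ are jointly Gaussian.

Every weakly stationary sequence is intrinsically stationary. So are driftless random walks with finite variance, and sampled fractional Brownian motions.

**Definition 2.** A record is *$K$-regular* if $y_t=\mu+\sum_jb_{tj}\varepsilon_j$, where $\mu$ and $b_{tj}$ are deterministic, $\sum_jb_{tj}^2<\infty$, and the $\varepsilon_j$ are independent with mean $0$, variance $1$ and densities bounded by $K$.

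Necessarily $K^2\ge1/12$, the value for the uniform law.

**Definition 3.** A record is *non-explosive of order $n$* if

$$\chi(L)y_t=G(\varepsilon_t,\dots,\varepsilon_{t-n}),\qquad n<t\le N+1,$$

where $\chi(z)=\prod_{j=1}^n(1-a_jz)$ has real coefficients, $|a_j|\le1$, the map $G$ is measurable, and the $\varepsilon_t$ are i.i.d. in any measurable space.

Definition 3 requires no moments and places no condition on $y_1,\dots,y_n$. It admits repeated unit roots, polynomial trends, and sinusoids of unknown frequency.

### B. Problem Formulation

We stack all vehicles into one known linear system

$$\vec x(k+1)=A\vec x(k)+B\vec u(k)+\vec w(k),\qquad k=0,\dots,T-1,$$

with known initial state. The concatenated input $\vec U$ lies in a convex polytope $\mathcal U$, and $\vec W$ is the concatenated disturbance. The state is affine in $(\vec U,\vec W)$. Hence the polytopic target sets and the collision avoidance requirements of [1] take the forms

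$$\ell_j(\vec U)+\vec a_j^{\top}\vec W\le h_j\quad\text{for all }j, \tag{2}$$

$$\|\vec d_l(\vec U)+E_l\vec W\|\ge r\quad\text{for all }l. \tag{3}$$

Here $\ell_j$ and $\vec d_l$ are affine, and $\vec a_j$ and $E_l$ are fixed.

**Assumption 1.** The samples $\vec W^{[1]},\dots,\vec W^{[N]}$ are consecutive, non-overlapping windows of length $T$ from one disturbance trajectory. The maneuver takes place in the next window, so $\vec W=\vec W^{[N+1]}$.

**Assumption 2.** One of the following is known to hold for all records of the form $y_t=\vec a^{\top}\vec W^{[t]}$:

- (a) they are Gaussian and intrinsically stationary;
- (b) they are $K$-regular and intrinsically stationary, with $K$ known;
- (c) they are non-explosive of order $n$, with $n$ known.

Case (a) holds for every stationary Gaussian disturbance. Case (b) holds for a constant bias plus the output of any square-summable time-invariant filter driven by innovations as in Definition 2. Case (c) holds for the output of any $n$-state linear system of spectral radius at most one, with any initial state and i.i.d. process and measurement noise. To see this, apply the Cayley–Hamilton theorem to the $T$th power of its state matrix.

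**Problem 1.** Under Assumptions 1 and 2, find a rule that uses only the sample mean and sample covariance of the windows, and either returns an input $\vec U\in\mathcal U$ or reports infeasibility. The probability that it returns an input and (2) fails must be at most $\alpha$. The corresponding probability for (3) must be at most $\beta$.

These probabilities are over the record and the future together, as in the proof of [1, Theorem 1]. They are not conditional on the record.

## III. Methods

### A. Establishing Sample Bounds

For independent samples, [1, Theorem 1] bounds the one-sided version of (1) by

$$f(\lambda)=\frac{(\sqrt{N+1}+\lambda)^2}{\lambda^2N+(\sqrt{N+1}+\lambda)^2}. \tag{4}$$

Our first two theorems replace independence by Gaussianity and intrinsic stationarity.

**Theorem 1.** *For every Gaussian, intrinsically stationary record and every $\lambda\ge\sqrt{1+1/N}$,*

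$$R(\lambda)\le g(\lambda):=\sqrt e\,\lambda^2\Big(1+\frac{\lambda^2}{N+1}\Big)^{-(N+1)/2}. \tag{5}$$

*Each one-sided probability is at most $g(\lambda)/2$.*

**Theorem 2.** *Let*

$$p(\lambda)=\Big(1+\frac{\lambda^2}{N+1}\Big)^{-(N-1)/2}.$$

*There is an absolute constant $C$ such that, for all $N\ge2$ and $\lambda>0$,*

$$\frac{1}{2e}\,p(\lambda)\le\sup R(\lambda)\le C\,p(\lambda). \tag{6}$$

*The supremum may be taken over stationary Gaussian sequences, or over all Gaussian, intrinsically stationary records. The Gaussian random walk satisfies the lower bound.*

For independent Gaussian samples and $\lambda\ge1$, Student's tail has order $p(\lambda)/\min(\lambda,\sqrt N)$. The worst autocorrelation therefore multiplies the risk by a factor of order $\min(\lambda,\sqrt N)$, and no more. As $N\to\infty$, the smallest multiplier that guarantees $R(\lambda)\le\alpha$ for every autocovariance satisfies $\lambda^2=2\log(1/\alpha)+O(1)$. The leading term is the same as for a Gaussian variable with known mean and variance.

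We next leave the Gaussian family.

**Theorem 3.** *For every $K$-regular, intrinsically stationary record and every $\lambda>0$,*

$$R(\lambda)\le500K^2\big(\lambda^{-2}+N^{-1}\big). \tag{7}$$

*If the innovations also share one law, there is a number $m_0$, depending only on that law, such that $R(\lambda)\le f(\lambda)$ whenever $\min(\lambda^2,N)\ge m_0$.*

Thus, for such innovations and small risk levels, the bound (4) remains valid on one record, uniformly over the filter.

**Theorem 4.** *For every record that is non-explosive of order $n$ and every $\lambda>0$,*

$$R(\lambda)\le32(n+1)^2\big(\lambda^{-2}+N^{-1}\big). \tag{8}$$

*For $n\ge2$, the factor $32(n+1)^2$ cannot be replaced by any number smaller than $n^2-1$.*

Below, $\bar R(\lambda)$ denotes the bound (5), (7) or (8), according to the case of Assumption 2. In case (a), all multipliers are taken to be at least $\sqrt{1+1/N}$.

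### B. Polytopic Target Set Constraint

Let $\hat W$ and $\hat\Sigma$ be the sample mean and sample covariance of the windows, both with divisor $N$. Before seeing the data, choose multipliers with $\sum_j\bar R(\lambda_j)\le\alpha$. In case (a), it suffices that $\sum_jg(\lambda_j)\le2\alpha$. We impose

$$\ell_j(\vec U)+\vec a_j^{\top}\hat W+\lambda_j\sqrt{\vec a_j^{\top}\hat\Sigma\vec a_j}\le h_j\quad\text{for all }j. \tag{9}$$

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-\alpha$, every $\vec U$ that satisfies (9) also satisfies (2).*

*Proof.* Apply the relevant theorem to each record $\vec a_j^{\top}\vec W^{[t]}$. By Boole's inequality, with probability at least $1-\alpha$ we have $\vec a_j^{\top}(\vec W-\hat W)\le\lambda_j(\vec a_j^{\top}\hat\Sigma\vec a_j)^{1/2}$ for all $j$. This event does not involve $\vec U$, and on it (9) implies (2). ∎

### C. 2-Norm Based Collision Avoidance Constraints

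The direction in which two vehicles approach each other depends on the optimized input, and hence on the data. We therefore bound the whole disturbance norm. The cost of doing so does not depend on the dimension.

**Lemma 2.** *Under Assumptions 1 and 2, for every fixed matrix $E$,*

$$\mathbb P\Big(\|E(\vec W-\hat W)\|>\lambda\sqrt{\operatorname{tr}(E\hat\Sigma E^{\top})}\Big)\le3.2\,\bar R(\lambda).$$

*Proof.* Let $\vec v=E(\vec W-\hat W)$ and $M=\vec v\vec v^{\top}-\lambda^2E\hat\Sigma E^{\top}$. The event in question is $\{\operatorname{tr}M>0\}$. Let $\vec\xi$ be an independent standard Gaussian vector. Conditioning on $\vec\xi$ and applying the scalar bound gives $\mathbb P(\vec\xi^{\top}M\vec\xi>0)\le\bar R(\lambda)$.

If $\operatorname{tr}M>0$, then $M$ has exactly one positive eigenvalue. Given such an $M$, the probability that $\vec\xi^{\top}M\vec\xi>0$ equals $\mathbb P(\xi_0^2>\sum_iw_i\xi_i^2)$, for independent standard Gaussian $\xi_i$ and weights $w_i\ge0$ with $\sum_iw_i<1$. The function $w\mapsto\mathbb P(\xi_0^2>w)$ is convex and decreasing. By Jensen's inequality, this probability is at least $\mathbb P(\xi_0^2>1)>1/3.2$. ∎

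Choose multipliers in advance with $3.2\sum_l\bar R(\lambda'_l)\le\beta$, and impose

$$\|\vec d_l(\vec U)+E_l\hat W\|\ge r+\lambda'_l\sqrt{\operatorname{tr}(E_l\hat\Sigma E_l^{\top})}\quad\text{for all }l. \tag{10}$$

**Lemma 3.** *Under Assumptions 1 and 2, with probability at least $1-\beta$, every $\vec U$ that satisfies (10) also satisfies (3).*

*Proof.* Combine Lemma 2, Boole's inequality and the triangle inequality. ∎

### D. Difference-of-Convex Programming

**Reformulation 1.** Minimize a convex cost $J(\vec U)$ over $\vec U\in\mathcal U$, subject to (9) and (10).

Constraint (9) is affine and (10) is reverse convex. This is a difference-of-convex program whose size does not depend on $N$, and the convex-concave procedure [14] applies as in [1]. Lemmas 1 and 3 hold for all feasible inputs at once. Returning any feasible point, whether or not it is optimal, therefore solves Problem 1.

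## IV. Results

### A. Gaussian Disturbance

The first rendezvous example in [1] has $N=2073$ samples, $32$ half-space constraints and $\alpha=0.05$. Equal allocation gives each half-space a risk of $1/640$. Table I lists the multiplier needed for one half-space at this sample size. The entries are rounded evaluations of the formulas.

**Table I. Multiplier $\lambda$ for a given one-sided risk, with $N=2073$.**

| Samples | Bound | $0.05$ | $1/640$ | $10^{-6}$ |
|---|---|---|---|---|
| Independent, any law | (4) | 4.82 | 56.8 | unattainable |
| Independent, Gaussian | Student's law | 1.65 | 2.96 | 4.77 |
| Stationary Gaussian, any autocovariance | Theorem 1 | 3.21 | 4.30 | 5.89 |

The last two rows share the Gaussian assumption. Giving up all knowledge of the autocorrelation raises the multiplier by about 45% at risk $1/640$, and by less than 25% at risk $10^{-6}$.

Little can be gained in the constant of (5). For $y_t=\xi t$ with $\xi$ standard Gaussian, $(y_{N+1}-\hat\mu)^2/\hat\sigma^2=3(N+1)/(N-1)$. Hence $R(\sqrt3)=1$, while $g(\sqrt3)\to3/e\approx1.10$ as $N\to\infty$. The same record shows that $C\ge e^{3/2}$ in (6).

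### B. Arbitrary Stationary Disturbance

Some hypothesis beyond stationarity is necessary. Fix $\rho>\lambda+1$ and an integer $P>N$. Let $y_t=\rho^{(t+\tau)\bmod P}$, with $\tau$ uniform on $\{0,\dots,P-1\}$. This sequence is bounded, strictly stationary and ergodic.

With probability $1-N/P$, the record is an increasing geometric sequence. In that case $y_{N+1}-\hat\mu\ge(\rho-1)y_N$ and $\hat\sigma\le y_N$. Thus $R(\lambda)\ge1-N/P$, which tends to one as $P\to\infty$.

## V. Conclusions and Future Work

The sample mean and sample standard deviation of one record can certify chance constraints without a mixing assumption. For stationary Gaussian disturbances we found the worst-case risk up to absolute constants, and it has Student's exponent. Chebyshev rates hold for linear processes with finite-variance innovations of bounded density, and for non-explosive systems of finite order with arbitrary i.i.d. innovations.

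We have not determined the best constant in (6). Also open are an affine-invariant multivariate version, which would suit optimized feedback gains, and guarantees for risk allocations chosen from the data.

## Appendix

### A. Two Lemmas

Let the record be intrinsically stationary. Define the Helmert contrasts

$$z_k=\sqrt{\frac{k}{k+1}}\Big(y_{k+1}-\frac1k\sum_{i=1}^ky_i\Big),\qquad k=1,\dots,N.$$

The coefficient vectors of $z_1,\dots,z_k$ form an orthonormal basis of the zero-sum vectors in $\mathbb R^{k+1}$. Hence

$$R(\lambda)=\mathbb P(z_N^2>sS),\qquad s=\frac{\lambda^2}{N+1},\qquad S=\sum_{k<N}z_k^2=N\hat\sigma^2. \tag{11}$$

Let $\Gamma_k$ be the covariance matrix of the centered vector $(z_1,\dots,z_k)$.

When proving upper bounds we may assume that $\Gamma_N$ is positive definite. Indeed, add to the record a small multiple of an independent i.i.d. standardized sequence, Gaussian for Theorems 1 and 2 and uniform for Theorem 3. The hypotheses are preserved. Since the inequality in (11) is strict, Fatou's lemma carries the bounds to the limit.

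For $\theta\ge0$ put $D_k(\theta)=\det(I+\theta\Gamma_k)$ and $D_0=1$. The Schur complement formula gives

$$\psi_k(\theta):=\frac{D_k(\theta)}{D_{k-1}(\theta)}-1=\min_{a\in\mathbb R^{k-1}}\Big\{\|a\|^2+\theta\,\mathbb E\Big[\Big(z_k-\sum_{i<k}a_iz_i\Big)^2\Big]\Big\}. \tag{12}$$

Write $D=D_{N-1}$ and $\psi=\psi_N$. If $m_i>0$ are the eigenvalues of $\Gamma_{N-1}$, diagonalizing in the Schur complement gives

$$\psi(\theta)=b_0\theta+\sum_i\frac{b_i\theta}{1+m_i\theta},\qquad b_0>0,\quad b_i\ge0.$$

So $\psi$ is concave and increases strictly from $0$ to $\infty$. Its divided difference is

$$\psi[\theta,\theta']=b_0+\sum_i\frac{b_i}{(1+m_i\theta)(1+m_i\theta')},$$

with $\psi[\theta,\theta]=\psi'(\theta)$. In particular,

$$\theta\theta'\,\psi[\theta,\theta']\ \text{ is nondecreasing in each argument.} \tag{13}$$

**Lemma 4.** *Let $v(\theta)=(1+1/N)(1+\psi(\theta))$. For $1\le j\le N$,*

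$$D(\theta)\ge D_{j-1}(\theta)\,\frac jN\,v(\theta)^{N-j}\ge\frac jN\,v(\theta)^{N-j}. \tag{14}$$

*Proof.* Put $v_k=(1+1/k)(1+\psi_k)$. Rewriting (12) in the original coordinates,

$$v_k=\min\Big\{\|u\|^2+\theta\,\mathbb E\Big[\Big(\sum_{i=1}^{k+1}u_iy_i\Big)^2\Big]:\ u_{k+1}=1,\ \sum_iu_i=0\Big\}.$$

For zero-sum $u$, the expectation equals $-\frac12\sum_{i,i'}u_iu_{i'}\gamma(|i-i'|)$, which is invariant under shifts. Prepending a zero to a minimizer therefore shows that $v_{k+1}\le v_k$. Hence

$$\frac{D_{N-1}}{D_{j-1}}=\prod_{k=j}^{N-1}\frac{k}{k+1}\,v_k\ge\frac jN\,v_N^{N-j}.$$

Finally, $v_N=v$ and $D_{j-1}\ge1$. ∎

The next lemma uses a standard device for Gaussian quadratic forms with one positive eigenvalue. A related formula appears in [11].

**Lemma 5.** *Suppose also that the record is Gaussian, and define $\theta_0$ by $\psi(\theta_0)=s$. Then*

$$R(\lambda)\le\big[D(\theta)\,(1-\psi(\theta)/s)\big]^{-1/2}\qquad\text{for }0\le\theta<\theta_0, \tag{15}$$

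*and*

$$R(\lambda)=\frac1\pi\int_{\theta_0}^\infty\frac{d\theta}{\theta\sqrt{D(\theta)\,(\psi(\theta)/s-1)}}. \tag{16}$$

*Proof.* Let $\Delta=\operatorname{diag}(1,\dots,1,-1/s)$. The determinant of $I+\theta\Gamma_N\Delta$ is affine in the last entry of $\Delta$. It equals $D$ when that entry is $0$, and $D(1+\psi)$ when it is $1$. Also, $\Gamma_N^{1/2}\Delta\Gamma_N^{1/2}$ has one negative and $N-1$ positive eigenvalues. Thus, for some $w_i>0$,

$$\det(I+\theta\Gamma_N\Delta)=D(\theta)\Big(1-\frac{\psi(\theta)}s\Big)=\Big(1-\frac\theta{\theta_0}\Big)\prod_{i=1}^{N-1}\Big(1+\frac{w_i\theta}{\theta_0}\Big). \tag{17}$$

For $\theta<\theta_0$, the right side of (15) is $\mathbb E\exp\big(\frac\theta2(z_N^2/s-S)\big)$, so (15) is Markov's inequality.

By (17), $R(\lambda)=\mathbb P(\xi_0^2>\sum_iw_i\xi_i^2)$ for independent standard Gaussian $\xi_i$. Craig's formula [15], after a change of variable, reads

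$$\mathbb P(\xi_0^2>w)=\frac1\pi\int_1^\infty\frac{e^{-wx/2}}{x\sqrt{x-1}}\,dx,\qquad w\ge0.$$

Averaging over $w=\sum_iw_i\xi_i^2$ replaces the exponential by $\prod_i(1+w_ix)^{-1/2}$. Substituting $\theta=x\theta_0$ and using (17) gives (16). ∎

### B. Proof of Theorem 1

Write $p=p(\lambda)=(1+s)^{-(N-1)/2}$ and

$$q=\frac s{1+s},\qquad\omega=(N+1)q=\frac{\lambda^2}{1+s}.$$

The hypothesis on $\lambda$ is equivalent to $\omega\ge1$. Choose $\theta_1<\theta_0$ with $\psi(\theta_1)=s(1-1/\omega)$. Then $v(\theta_1)=1+s$.

Since $1/(N+1)\le q<1$, there is an integer $j\in[1,N]$ with $1/(j+1)\le q\le1/j$. The function $x\mapsto jx(1-x)^{j-1}$ is log-concave and is at least $1/e$ at both ends of this interval. Therefore

$$\frac jN(1+s)^{N-j}=\frac{jq(1-q)^{j-1}}{Nq\,p^2}\ge\frac1{e\omega p^2}. \tag{18}$$

By (14) and (18), we can write

$$D(\theta_1)=\frac{e^{F}}{e\omega p^2}\qquad\text{with }F\ge0. \tag{19}$$

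Now (15) gives

$$R(\lambda)\le\sqrt{\omega/D(\theta_1)}=\sqrt e\,\omega\,p\,e^{-F/2}. \tag{20}$$

Since $g(\lambda)=\sqrt e\,\omega p$, this proves (5). The one-sided statement follows because $(z_1,\dots,z_N)$ and its negative have the same law. ∎

### C. Proof of Theorem 2

**Upper bound.** We keep the notation of Appendix B. The task is to remove the factor $\omega$ from (20).

If $\omega<1$, then $s<1/N$ and $p\ge e^{-1/2}$, so there is nothing to prove. If $1\le\omega\le\omega_0$ for an absolute constant $\omega_0$, or if $F\ge2\log\omega$, then (20) suffices. We therefore assume

$$\omega>\omega_0,\qquad F<2\log\omega, \tag{21}$$

with $\omega_0$ large.

Let $\nu_1\ge\dots\ge\nu_{N-1}$ be the eigenvalues of $\theta_1\Gamma_{N-1}$, and set

$$d=\sum_i\frac{\nu_i}{1+\nu_i},\qquad\epsilon=\frac{\theta_1\psi'(\theta_1)}s.$$

These numbers measure how quickly the two factors under the square root in (16) grow. We show that neither can be small unless $F$ is large.

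*Step 1: the eigenvalues decay.* Put $\Omega=e^F(1+s)$ and $k=j+1$. Then $1/k\le q$, and $2\le k\le N$ when $\omega\ge3$. Apply (14) with $k$ in place of $j$, and use (18) and (19). This gives $D_{k-1}(\theta_1)\le\Omega$, and so

$$\theta_1\operatorname{tr}\Gamma_{k-1}\le\Omega.$$

The trace is the expected sum of squared deviations of $y_1,\dots,y_k$ from their mean. For $h\le k/2$ it follows that

$$(k-h)\gamma(h)=\sum_{i=1}^{k-h}\mathbb E[(y_{i+h}-y_i)^2]\le4\operatorname{tr}\Gamma_{k-1},$$

whence $\theta_1\gamma(h)\le8q\Omega$. Every lag $h\le N$ is a sum of at most $1+3h/k$ lags that do not exceed $k/2$. Since $\sqrt\gamma$ is subadditive,

$$\theta_1\gamma(h)\le8q\Omega(1+3hq)^2. \tag{22}$$

For an integer $1\le J\le\min(\omega,N)$, split $\{1,\dots,N\}$ into $J$ consecutive nonempty blocks of length at most $\lceil N/J\rceil$. The vectors that sum to zero on every block form a subspace of codimension $J-1$ among the zero-sum vectors. The trace of the covariance on this subspace is the expected within-block sum of squares, which is at most $\frac N2\max_{h\le N/J}\gamma(h)$. Eigenvalue interlacing, (22) and $Nq\le\omega$ give

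$$\sum_{i\ge J}\nu_i\le4\omega\Omega\Big(1+\frac{3\omega}J\Big)^2\le\frac{64\,\Omega\,\omega^3}{J^2}.$$

Take $J=\lceil i/2\rceil$. At least $i/2$ terms on the left are at least $\nu_i$, so

$$\nu_i\le512\,\Omega\,(\omega/i)^3\qquad\text{for }i\le\min(\omega,N-1). \tag{23}$$

*Step 2: a lower bound on $d$.* We claim that

$$d\ge\frac{c\,\omega}{1+F}. \tag{24}$$

Let $n_1$ be the number of $\nu_i$ that exceed $1$. Then $n_1\le2d$, so (24) holds if $n_1>\omega$. Suppose that $n_1\le\omega$, and put $\ell=\log(1+s)$.

The eigenvalues that do not exceed $1$ contribute at most $2d$ to $\log D(\theta_1)$. For the others we use (23), together with $n_1!\ge(n_1/e)^{n_1}$ and $3\log x\le x/4+C$. This yields

$$\log D(\theta_1)\le2d+\sum_{i\le n_1}\log\big(1024\,\Omega(\omega/i)^3\big)\le Cd\,(1+F+\ell)+\frac\omega4.$$

On the other hand, (19) gives $\log D(\theta_1)\ge(N-1)\ell-1-\log\omega$. Also $\ell\ge q$, so $(N-1)\ell\ge\omega-2$. For large $\omega_0$ we conclude that $(N-1)\ell/2\le Cd\,(1+F+\ell)$. Therefore

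$$d\ge\frac{c\,(N-1)\ell}{1+F+\ell}\ge\frac{c\,(N-1)q}{2+F},$$

which proves (24).

*Step 3: a lower bound on $\epsilon$.* We claim that

$$\epsilon\ge\frac c{1+F}. \tag{25}$$

We may assume that $\epsilon\le1/4$. By (13), $\psi(\theta_1)-\psi(\theta_1/2)\le\epsilon s$. Hence

$$v(\theta_1/2)\ge(1+s)(1-\epsilon\omega/N),\qquad\text{where }\epsilon\omega/N\le1/2.$$

Applying (14) at $\theta_1/2$, and then (18),

$$D(\theta_1/2)\ge\frac{e^{-2\epsilon\omega}}{e\omega p^2}.$$

The inequality $(1+\nu)/(1+\nu/2)\ge\exp\big(\nu/(2+2\nu)\big)$ gives $D(\theta_1)\ge e^{d/2}D(\theta_1/2)$. Comparing with (19),

$$F\ge d/2-2\epsilon\omega.$$

By (21) and (24), $d\ge4F$ when $\omega_0$ is large. Thus $\epsilon\ge d/(8\omega)$, and (25) follows from (24).

*Step 4: the integral.* For large $\omega_0$, (21), (24) and (25) give $d\ge1$ and $\epsilon\ge2/\omega$. By (13),

$$\psi(2\theta_1)-\psi(\theta_1)\ge\epsilon s/2\ge s/\omega,$$

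so $\theta_1<\theta_0\le2\theta_1$. For $x\ge1$, another use of (13) gives

$$\frac{\psi(x\theta_0)}s-1\ge\frac{x-1}{x}\cdot\frac{\theta_1}{\theta_0}\,\epsilon\ge\frac\epsilon2\Big(1-\frac1x\Big).$$

The weighted AM–GM inequality gives $(1+x\nu)/(1+\nu)\ge x^{\nu/(1+\nu)}$, and therefore $D(x\theta_0)\ge D(\theta_1)x^d$. Substituting both bounds into (16),

$$R(\lambda)\le\frac{C}{\sqrt{\epsilon D(\theta_1)}}\int_1^\infty\frac{x^{-1-d/2}}{\sqrt{1-1/x}}\,dx.$$

The integral is the beta function $\mathrm B(d/2,1/2)$, which is at most $C/\sqrt d$ for $d\ge1$. By (19), (24) and (25),

$$R(\lambda)\le C(1+F)e^{-F/2}\,p\le Cp.$$

**Lower bound.** Let $y$ be the standard Gaussian random walk. Write $2+\theta=2\cosh\phi$ with $\phi\ge0$. In the basis of first differences of $y_1,\dots,y_k$, the quadratic form $I+\theta\Gamma_{k-1}$ is tridiagonal, with diagonal entries $2+\theta$ and off-diagonal entries $-1$. That matrix has determinant $\sinh(k\phi)/\sinh\phi$. Dividing by its value $k$ at $\theta=0$ accounts for the change of basis, so

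$$D_{k-1}(\theta)=e^{(k-1)\phi}A_k,\qquad A_k=\frac1k\sum_{i=0}^{k-1}e^{-2i\phi}.$$

Since $N/(N+1)\le A_{N+1}/A_N\le1$, we have

$$1+\psi\le e^\phi\le(1+1/N)(1+\psi).$$

Let $\omega'=\max(1,Nq)$, and consider those $\theta$ for which $s\le\psi(\theta)\le s(1+1/\omega')$. There $1-e^{-2\phi}\ge q$, so $A_N\le1/\omega'$. Also $e^\phi\le(1+1/N)^2(1+s)$. Hence $D(\theta)\le e^2/(\omega'p^2)$.

Concavity of $\psi$ gives $d\theta/\theta\ge d\psi/\psi$. With $u=\psi/s$, formula (16) yields

$$R(\lambda)\ge\frac{p\sqrt{\omega'}}{\pi e}\int_1^{1+1/\omega'}\frac{du}{u\sqrt{u-1}}=\frac{2p\sqrt{\omega'}}{\pi e}\arctan\frac1{\sqrt{\omega'}}\ge\frac p{2e}.$$

Finally, consider the stationary Gaussian autoregression $y_{t+1}=\rho y_t+\xi_{t+1}$. As $\rho\uparrow1$, its increments converge in law to those of the random walk. The event in (1) is an open set of increments, so the lower bound also holds for the supremum over stationary sequences. ∎

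### D. Proof of Theorem 3

We need a substitute for the Gaussian Laplace transform. The use of the Brascamp–Lieb inequality for linear images of bounded densities follows [16], [17].

**Lemma 6.** *Let $\varepsilon\in\mathbb R^m$ have independent entries with densities bounded by $K$, and put $\kappa=2\pi eK^2$. For every matrix $M$ with $m$ columns,*

$$\mathbb E\exp\big(-\tfrac\kappa2\|M\varepsilon\|^2\big)\le\det(I+MM^{\top})^{-1/2}.$$

*Proof.* The geometric Brascamp–Lieb inequality [16] states the following. If nonzero vectors $u_i\in\mathbb R^m$ satisfy $\sum_iu_iu_i^{\top}=I$, and $c_i=\|u_i\|^2$, then for nonnegative measurable $f_i$,

$$\int_{\mathbb R^m}\prod_if_i(u_i^{\top}x)\,dx\le\prod_i\Big(c_i^{-1/2}\int_{\mathbb R}f_i^{1/c_i}\Big)^{c_i}.$$

Here $0<c_i\le1$ and $\sum_ic_i=m$.

The entries of $w=\sqrt\kappa\,\varepsilon$ have densities bounded by $(2\pi e)^{-1/2}$. Write the expectation as an integral over $w$, and substitute $w=V^{-1/2}x$ with $V=I+M^{\top}M$. The Jacobian is $\det(I+MM^{\top})^{-1/2}$. The remaining integral has the form above, with two kinds of factors.

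- The vectors $V^{-1/2}e_i$, $i\le m$, carry the densities. Each contributes at most $c_i^{-c_i/2}(2\pi e)^{-(1-c_i)/2}\le(2\pi)^{-(1-c_i)/2}$, since $-c_i\log c_i\le1-c_i$.
- The images under $V^{-1/2}$ of the nonzero rows of $M$ carry the function $e^{-t^2/2}$. Each contributes $(2\pi)^{c_i/2}$.

Since all the $c_i$ sum to $m$, the product is at most $1$. ∎

*Proof of Theorem 3.* The contrasts are linear in the innovations. Lemma 6 therefore gives

$$\mathbb E\,e^{-\kappa\theta S/2}\le D(\theta)^{-1/2}. \tag{26}$$

For infinitely many innovations, truncate the series and use bounded convergence.

Choose $\theta$ with $\psi(\theta)=s/2$, and put $\Lambda=\log D(\theta)>0$. Take the minimizer $a$ in (12) with $k=N$. Write $z_N=\sum_{i<N}a_iz_i+\sigma\zeta$, where $\zeta$ is a linear combination of the innovations with variance $1$. Then $\|a\|^2+\theta\sigma^2=s/2$, and the Cauchy–Schwarz inequality gives

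$$z_N^2\le\frac s2\Big(S+\frac{\zeta^2}\theta\Big).$$

Thus $z_N^2>sS$ implies $\zeta^2>\theta S$. Split according to whether $\theta S\le\Lambda/(2\kappa)$, and apply Markov's inequality with (26):

$$R(\lambda)\le\mathbb P\Big(\zeta^2>\frac\Lambda{2\kappa}\Big)+e^{-\Lambda/4}\le\frac{2\kappa+4/e}{\Lambda}\le\frac{52K^2}\Lambda. \tag{27}$$

The last step uses $K^2\ge1/12$.

Put $\tau=\lambda^{-2}+N^{-1}$ and apply (14) with $j=\lceil N/2\rceil$. We have $\frac jN(1+\frac1N)^{N-j}\ge\frac jN(2-\frac jN)\ge\frac34$ and $N-j\ge(N+1)/4$. Therefore

$$\Lambda\ge\frac{N+1}4\cdot\frac s{2+s}-\log\frac43\ge\frac1{8\tau}-\log\frac43. \tag{28}$$

If $\tau\ge12/500$, then (7) is trivial. Otherwise (28) gives $\Lambda\ge1/(9\tau)$, and (27) proves (7).

For the second claim, split each innovation into its centered truncation at level $b$ and a remainder. This splits $\zeta$ into a part with fourth moment at most $Cb^4$ and a part with variance at most $\delta(b)$, where $\delta(b)\to0$ as $b\to\infty$. The function $\delta$ depends only on the innovation law and on the uniform law used in Appendix A. Thus

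$$\mathbb P(\zeta^2>x)\le\frac{Cb^4}{x^2}+\frac{4\delta(b)}x$$

for every $b$, and this tail is $o(1/x)$ uniformly in the coefficients. By (27) and (28), $R(\lambda)=o(\tau)$ as $\tau\to0$, uniformly over such records. Since $f(\lambda)\ge\tau/(1+\tau)$, the claim follows. ∎

### E. Proof of Theorem 4

We use a lemma of Halász; see [18, Lemma 10.8] and [19, Section 1]. For every integer $m\ge1$ there is a polynomial $H$ of degree at most $m$ with

$$H(0)=1,\qquad H(1)=0,\qquad\max_{|z|\le1}|H(z)|\le e^{2/m}.$$

Taking real parts of the coefficients, we may assume that $H$ is real. Kós used these polynomials to bound deterministic exponential sums, as described in [19]. We combine them with a rank argument for finitely dependent sequences, in the spirit of [7], [9].

Put

$$\delta=\min\Big(1,\frac{\lambda^2}{4N}\Big),\qquad m=\Big\lceil\frac{4(n+1)}{\log(1+\delta)}\Big\rceil,\qquad M=(n+1)m.$$

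We first prove that

$$R(\lambda)\le\frac8{\lambda^2}+\frac{M+1}{N+1}. \tag{29}$$

We may assume that $M<N$. Let $Q(z)=H(z)\prod_{j=1}^nH(a_jz)$. This real polynomial satisfies $Q(0)=1$, $Q(1)=0$, and $|Q|^2\le1+\delta$ on the unit circle. By Parseval's identity, the squares of its nonconstant coefficients sum to at most $\delta$.

Moreover, $Q$ is $\chi$ times a polynomial of degree at most $M-n$. Hence there is one measurable map $\tilde G$ such that

$$\eta_t:=Q(L)y_t=\tilde G(\varepsilon_t,\dots,\varepsilon_{t-M}),\qquad M<t\le N+1.$$

Because $Q(1)=0$, subtracting $\hat\mu$ from the record does not change $\eta_t$. The Cauchy–Schwarz inequality and the bound on $|Q|$ then give

$$|y_{N+1}-\hat\mu|\le|\eta_{N+1}|+\sqrt{\delta N}\,\hat\sigma,\qquad\sum_{t=M+1}^N\eta_t^2\le2N\hat\sigma^2.$$

On the event in (1), it follows that $|\eta_{N+1}|>\lambda\hat\sigma/2$. At most $8N/\lambda^2$ indices $t\in(M,N]$ can then have $|\eta_t|\ge|\eta_{N+1}|$.

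Define $\eta_1,\dots,\eta_M$ with the same map $\tilde G$, reading the indices of $\varepsilon_1,\dots,\varepsilon_{N+1}$ cyclically. The law of $(\eta_1,\dots,\eta_{N+1})$ is invariant under cyclic shifts. Let $r_i$ count the indices $t$ with $|\eta_t|\ge|\eta_i|$. For any $x\ge0$, at most $x$ indices $i$ have $r_i\le x$. By cyclic invariance, $\mathbb P(r_{N+1}\le x)\le x/(N+1)$. Taking $x=8N/\lambda^2+M+1$ proves (29).

Since $\log(1+\delta)\ge\delta\log2$ and $1/\delta\le1+4N/\lambda^2$,

$$M+1\le8(n+1)^2+24(n+1)^2N/\lambda^2.$$

Together with (29), this proves (8).

For the last claim, let $P_k$ be the Legendre polynomials and put

$$y_t=\sum_{k=1}^{n-1}(2k+1)P_k(2t/N-1).$$

This deterministic record is annihilated by $(1-L)^n$. As $N\to\infty$, orthogonality and $P_k(1)=1$ give $\hat\mu\to0$, $\hat\sigma^2\to n^2-1$ and $y_{N+1}\to n^2-1$. Thus $R(\lambda)=1$ for every $\lambda^2<n^2-1$ and all large $N$. Any admissible factor in (8) is therefore at least $n^2-1$. ∎

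## References

[1] S. Priore and M. Oishi, "Chance constrained stochastic optimal control based on sample statistics with almost surely probabilistic guarantees," arXiv:2303.16981, 2023.

[2] L. Blackmore, M. Ono, A. Bektassov, and B. C. Williams, "A probabilistic particle-control approximation of chance-constrained stochastic predictive control," *IEEE Trans. Robotics*, vol. 26, pp. 502–517, 2010.

[3] G. Calafiore and M. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, no. 5, pp. 742–753, 2006.

[4] J. G. Saw, M. C. K. Yang, and T. C. Mo, "Chebyshev inequality with estimated mean and variance," *The American Statistician*, vol. 38, no. 2, pp. 130–132, 1984.

[5] B. Stellato, B. P. G. Van Parys, and P. J. Goulart, "Multivariate Chebyshev inequality with estimated mean and variance," *The American Statistician*, vol. 71, no. 2, 2017.

[6] S. Priore and M. Oishi, "Stochastic optimal control for Gaussian disturbances with unknown mean and variance based on sample statistics," arXiv:2303.13036, 2023.

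[7] V. Chernozhukov, K. Wüthrich, and Y. Zhu, "Exact and robust conformal inference methods for predictive machine learning with dependent data," in *Proc. Conf. Learning Theory*, 2018.

[8] B. Lee and N. Matni, "Single trajectory conformal prediction," arXiv:2406.01570, 2024.

[9] R. F. Barber and A. Pananjady, "Predictive inference for time series: why is split conformal effective despite temporal dependence?" arXiv:2510.02471, 2025.

[10] P. S. Zhai, M. Cheng, and W. B. Wu, "Conformal coverage of time series: validity and inference," arXiv:2609.33868, 2026.

[11] N. K. Bakirov and G. J. Székely, "Student's t-test for Gaussian scale mixtures," *J. Math. Sci.*, vol. 139, 2006.

[12] D. Preinerstorfer and B. M. Pötscher, "On size and power of heteroskedasticity and autocorrelation robust tests," *Econometric Theory*, vol. 32, 2016.

[13] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

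[14] T. Lipp and S. Boyd, "Variations and extension of the convex–concave procedure," *Optimization and Engineering*, vol. 17, pp. 263–287, 2016.

[15] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," in *Proc. IEEE MILCOM*, 1991.

[16] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1376. Springer, 1989.

[17] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Notices*, 2015.

[18] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[19] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.
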